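\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[algoruled,linesnumbered,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\p}[1]{\mathbf{P}\left\{#1\right\}}

\title{Multiplayer bandits without collision information:\\ a one-phase algorithm and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose $m$ players who cannot communicate share $K$ stochastic arms for $T$ rounds, and a collision looks exactly like a zero reward. Lugosi and Mehrabian proved that regret $O(mK\log(T)/\Delta^2)$ is achievable, where $\Delta$ is the unknown gap between the $m$th and $(m+1)$th means. We give a simpler proof. Their four phases are replaced by one loop, in which a player pulls random arms until her total reward from some arm crosses a rising threshold. The analysis consists of one concentration inequality and one invariant. We also shorten the proof of their square-root regret bounds, and correct the gap parameter accompanying those bounds when $\Delta=0$.
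\end{abstract}

\section{Introduction.}

In a stochastic bandit problem, a player repeatedly chooses among arms with unknown mean rewards and tries to earn almost as much as if she knew the means. In the multiplayer version, which models radios sharing a set of channels, several players choose at once, and those who choose the same arm earn nothing. The players therefore have two tasks: to identify the best arms and to divide them among themselves.

When collisions are not reported, the second task interferes with the first, since an arm taken by one player looks worthless to the others. Lugosi and Mehrabian~\cite{LM} obtained the first logarithmic regret bound for this model by separating the tasks in time. Each player estimates the means until a stopping time $\tau$, waits $24\tau$ rounds so that the others can finish, plays musical chairs to obtain an arm, and then exploits it. We show that the tasks need not be separated.

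Our contributions are the following.
\begin{enumerate}
\item We reprove their main theorem, in a slightly stronger form, with a one-phase algorithm. The key observation is that \emph{a cumulative reward can cross a nondecreasing threshold only in a round without a collision}. Thus the test that identifies a good arm also allocates it. The proof needs no unbiased estimates of the means, no control of the numbers of pulls, no comparison of the players' stopping times, no waiting phase, and no musical chairs analysis.
\item We prove their three square-root bounds together, with an algorithm that keeps only lower confidence bounds and never has to decide why an arm has stopped paying.
\end{enumerate}

\subsection{Models and results.}

There are $m\ge2$ players, $K\ge m$ arms and $T\ge2$ rounds, and the players know these three numbers. Write $[n]=\{1,\dots,n\}$. Arm $i$ has reward $Y_{i,t}\in[0,1]$ in round $t$, with mean $\mu_i$, and the reward vectors of different rounds are i.i.d. In round $t$, player $j$ pulls an arm $A_j(t)$. She receives its reward if nobody else pulls it, and zero otherwise. Unless stated otherwise, she observes only what she receives. All players run the same algorithm, using private randomness and no communication.

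For the analysis we order the arms so that $\mu_1\ge\dots\ge\mu_K$, and call the arms in $[m]$ the \emph{top} arms. The regret is
\[
T\sum_{i\in[m]}\mu_i-\sum_{t\in[T]}\sum_{j\in[m]}\mu_{A_j(t)}\,\mathbf 1\{\text{$j$ is alone on $A_j(t)$ in round $t$}\}.
\]
Put $\Delta_i\coloneqq\mu_i-\mu_{m+1}$ and $\Delta\coloneqq\Delta_m$, with $\mu_{m+1}\coloneqq0$ if $K=m$. The constants in $O(\cdot)$ are absolute. The second bound below is the main theorem of Lugosi and Mehrabian~\cite[Theorem~1]{LM}.

\begin{theorem}\label{thm:log}
If $\Delta>0$, the expected regret of Algorithm~\ref{alg:log} is
\[
O\Big(K\log(T)\sum_{i\in[m]}\Delta_i^{-2}\Big)=O\big(mK\log(T)/\Delta^2\big).
\]
\end{theorem}

The next theorem allows $\Delta=0$. Define
\[
\Delta^*\coloneqq\min\{\mu_i-\mu_k: i\le m<k,\ \mu_i>\mu_k\},\qquad
R\coloneqq m\min\Big\{\sqrt{KT\log T},\ \frac{K\log T}{\Delta^*}\Big\},
\]
where the minimum of the empty set is $\infty$.

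\begin{theorem}\label{thm:sqrt}
Algorithm~\ref{alg:sqrt} has expected regret
\begin{enumerate}
\item[(a)] $O(K^2m\log^2(T)/\mu+R)$, if the players know a number $\mu$ with $0<\mu\le\mu_m$;
\item[(b)] $O(K^2m\log^2(T)+R)$, if each player observes whether she has collided;
\item[(c)] $O(Km\sqrt T\log T)$, if a player may leave the game permanently, earning nothing afterwards.
\end{enumerate}
\end{theorem}

Theorem~2 of~\cite{LM} has $Km\min\{\sqrt{T\log T},\log(T)/\Delta'\}$ in place of $R$, where $\Delta'=\min\{\mu_m-\mu_k:\mu_k<\mu_m\}$. Our square-root term is smaller by a factor $\sqrt K$. If $\Delta>0$, then $\Delta^*=\Delta'=\Delta$ and the logarithmic terms agree. If $\Delta=0$, then $\Delta^*$ may be smaller than $\Delta'$, but in this case the bound with $\Delta'$ is false in general.

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:log} and~\ref{sec:sqrt} prove the two theorems and are independent of each other. Section~\ref{sec:gap} gives the counterexample for $\Delta'$. We do not revisit the results of~\cite{LM} on relaxed assumptions or anti-coordination games.

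In both proofs we set $g\coloneqq5\log T$. We assume $K\le T$, since otherwise the regret is at most $mK$ and all the bounds hold. A player \emph{settles} on an arm by deciding to pull it in all remaining rounds. That arm is then \emph{occupied}, and arms that are not occupied are \emph{free}. A player who is in the game and has not settled is \emph{searching}.

\section{Related work.}\label{sec:related}

\subsection{Model with collision information.}

Rosenski, Shamir and Szlak~\cite{RSS} introduced the scheme of uniform exploration followed by musical chairs, assuming that a lower bound on $\Delta$ is known. Boursier and Perchet~\cite{BP} used deliberate collisions as messages and matched the centralized regret asymptotically, up to a constant factor. Their survey~\cite{survey} covers both feedback models.

\subsection{Model without collision information.}

The simplest earlier proof of the bound $O(mK\log(T)/\Delta^2)$ that we know is the original one~\cite[Section~3]{LM}. Later algorithms~\cite{BP,SXSY,HCT,PBJ} improve the dependence on $\Delta$ by building communication protocols out of collisions. For instance, Huang, Combes and Trinh~\cite{HCT} obtain
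\[
O\Big(\sum_{k>m}\frac{\log T}{\mu_m-\mu_k}+K^2m\log T+Km^2\log^2(1/\Delta)\log T\Big)
\]
with no prior knowledge of the means. Because of the middle term, this does not imply Theorem~\ref{thm:log}. Square-root regret without assumptions on the means was obtained by Bubeck, Budzinski and Sellke~\cite{BBS} using shared randomness, and by Gan~\cite{Gan} for labeled players, even with adversarial rewards.

The closest relative of Algorithm~\ref{alg:log} is \textsc{dyn-mmab}~\cite[Section~3]{BP}, designed for players who arrive at different times. We take from it the observation that uniform exploration scales the means of all free arms by a common factor, which the players need not know. That algorithm ranks the top arms and detects occupied arms by long runs of zeros. Its regret bound depends on $\min_{i\le m}(\mu_i-\mu_{i+1})$, so it is vacuous when two top arms tie.

We also use the fact, exploited in~\cite{LM}, that a positive reward rules out a collision. Our two thresholds follow the adopt--commit pattern of distributed computing~\cite{Gafni}, and a similar safety margin appears in~\cite[Algorithm~2]{LM}. Section~\ref{sec:sqrt} keeps the epoch structure, the musical chairs subroutine and the $K+m-1$ counting argument of~\cite[Section~4]{LM}, and proves what it needs about them.

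\section{Proof of Theorem~\ref{thm:log}.}\label{sec:log}

A searching player pulls uniformly random arms. Her \emph{score} $S_i$ is the total reward she has received from arm $i$, and she compares it with a \emph{bar} $B$ meant to track the score of arm $m+1$. She marks an arm when its score is somewhat above the bar, and settles on it when its score is far above the bar. Marked arms are left out when the bar is computed. This prevents the frozen score of an occupied arm from distorting the bar. The unit of comparison in round $t$ is
\[
w_t\coloneqq2\sqrt{g\,(g+t/K)}.
\]

\begin{algorithm}[H]
\caption{the algorithm for Theorem~\ref{thm:log}}\label{alg:log}
\DontPrintSemicolon
all scores are $0$ and all arms are unmarked\;
\For{$t=1,2,\dots$}{
pull a uniformly random arm of $[K]$ and add the reward to its score\;
$B\leftarrow$ the $(K-m)$th smallest score among unmarked arms ($0$ if $K=m$)\;
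mark every arm $i$ with $S_i>B+2w_t$\;
\lIf{some arm $i$ has $S_i>B+6w_t$}{settle on $i$}
}
\end{algorithm}

\medskip
Marks are permanent. In each round the $K-m$ lowest unmarked arms stay unmarked, so $B$ is always defined. The first lemma shows that the arms are allocated without conflict, and the second is the only probabilistic step.

\begin{lemma}\label{lem:distinct}
A player can settle only on an arm that she has just pulled alone. Hence she settles on a free arm, and different players settle on different arms.
\end{lemma}

\begin{proof}
Raising a score or marking an arm cannot lower $B$, so the threshold $B+6w_t$ is positive and nondecreasing in $t$. A score starts at $0$, so it can first exceed the threshold only in a round in which it increases. In that round the player pulled the arm and did not collide.
\end{proof}

Let $n_t$ be the number of players searching at the start of round $t$, and put
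\[
p_t\coloneqq\frac1K\Big(1-\frac1K\Big)^{n_t-1}\ge\frac1{3K},\qquad P_t\coloneqq p_1+\dots+p_t.
\]
Given the past, $p_t$ is the probability that a given searching player is alone on a given free arm in round $t$. It is the same for all such players and arms.

\begin{lemma}\label{lem:conc}
With probability at least $1-2/T^2$, the following holds for all $t\in[T]$. If a player is searching and arm $i$ is free at the start of round $t$, then her score after that round satisfies $|S_i-\mu_iP_t|\le w_t$.
\end{lemma}

\begin{proof}
Fix the player, $i$ and $t$. If she is searching and $i$ is free at the start of round $s$, let $D_s$ be the increase of $S_i$ in that round minus $\mu_ip_s$. Otherwise let $D_s=0$. Then $|D_s|\le1$ and, given the past, $D_s$ has mean $0$ and variance at most $1/K$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\E\exp(\lambda\sum_{s\le t}D_s)\le\exp(\lambda^2t/K)$ for $|\lambda|\le1$. Take $\lambda=\pm2g/w_t$, for which $|\lambda|\le1$ and $\lambda^2t/K\le g$. Markov's inequality gives
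\[
\p{\Big|\sum_{s\le t}D_s\Big|>w_t}\le2e^{g-2g}=2/T^5.
\]
A union bound over the $mKT\le T^3$ choices finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Assume the event of Lemma~\ref{lem:conc}, whose complement contributes at most $mT\cdot2/T^2\le2$ to the expected regret. We claim that at the start of each round, for every searching player,
\begin{equation}\label{eq:inv}
\{\text{occupied arms}\}\subseteq\{\text{arms she has marked}\}\subseteq[m].
\end{equation}
This is true in round $1$. Suppose it is true in round $t$. Then her unmarked arms are all free and include $m+1,\dots,K$, so the $(K-m)$th smallest of their means is $\mu_{m+1}$. Changing each entry of a list by at most $w_t$ changes its order statistics by at most $w_t$. Hence $|B-\mu_{m+1}P_t|\le w_t$, and
\begin{equation}\label{eq:lead}
|(S_i-B)-\Delta_iP_t|\le2w_t\qquad\text{for every arm $i$ free at the start of round $t$.}
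\end{equation}
If $i>m$, then $\Delta_i\le0$, so $S_i-B\le2w_t$ and nobody marks $i$ or settles on it. If someone settles on $i$ in round $t$, then \eqref{eq:lead} for that player gives $\Delta_iP_t>4w_t$. By \eqref{eq:lead} again, every searching player has $S_i-B>2w_t$ and marks $i$. This proves \eqref{eq:inv} for round $t+1$, and shows that only top arms are ever occupied.

Now let $i\in[m]$ and $t_i\coloneqq\lceil5000Kg/\Delta_i^2\rceil$. Suppose $i$ is free at the start of round $t=t_i\le T$. Then fewer than $m$ players have settled, so someone is searching. Since
\[
\Delta_iP_t\ge\frac{\Delta_i t}{3K}>16\sqrt{2gt/K}\ge8w_t,
\]
\eqref{eq:lead} makes her settle on $i$. Thus arm $i$ is free in at most $t_i$ rounds.

In round $t$, exactly $n_t$ top arms are free by Lemma~\ref{lem:distinct}, and the searching players hit at most $n_t$ occupied arms. The regret of that round is therefore at most $2n_t$. The total is at most $2\sum_t n_t\le2\sum_{i\in[m]}t_i$, as required.
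\end{proof}

\section{Proof of Theorem~\ref{thm:sqrt}.}\label{sec:sqrt}

For square-root regret, most rounds must be free of collisions and spent on nearly optimal arms. The algorithm of~\cite{LM} classifies arms as golden, silver or bad, and must infer whether an arm that could not be sampled is occupied or poor. We keep only a lower confidence bound $L_i$ for each arm. Such a bound remains valid when it is not updated, so no inference is needed. As in Section~\ref{sec:log}, a player settles on an arm only when all the others already rate it highly.

\subsection{The algorithm.}

Set $\nu=\mu$ in part (a), $\nu=1$ in part (b), and $\nu=K\log(T)/\sqrt T$ in part (c). We may assume $\nu\le1$, since otherwise the bound in (c) exceeds $mT$. A \emph{signal} is a positive reward in parts (a) and (c), and the absence of a collision in part (b). An arm is \emph{responsive} if pulling it alone gives a signal with probability at least $\nu$. Since $\p{Y_{i,t}>0}\ge\mu_i$, every arm of mean at least $\nu$ is responsive. In parts (a) and (b), all top arms are responsive.

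The subroutine $\mathrm{Chairs}(A)$ lasts $\alpha\coloneqq\lceil3Kg/\nu\rceil$ rounds. A player who \emph{holds} an arm pulls it. A player who holds none pulls uniformly random arms of $[K]$, and takes hold of the first arm in her set $A$ that gives her a signal. Settled players hold their arms forever. A signal rules out a collision, so no two players ever hold the same arm at once.

\medskip
\begin{algorithm}[H]
\caption{the algorithm for Theorem~\ref{thm:sqrt}}\label{alg:sqrt}
\DontPrintSemicolon
$L_i\leftarrow0$ for all $i\in[K]$\;
\For{epoch $\eps=1,\frac12,\frac14,\dots$}{
$B\leftarrow$ the $m$th largest $L_i$;\quad $A\leftarrow\{i:L_i\ge B-\eps\}$;\quad $N\leftarrow A$\;
\For{$2K$ iterations}{
release any held arm, run $\mathrm{Chairs}(N)$, then run $\mathrm{Chairs}(A)$\;
\lIf{no arm is held}{quit}
pull the held arm $i$ for $\lceil8g/\eps^2\rceil$ rounds, with average reward $\widehat\mu$\nllabel{line:sample}\;
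$L_i\leftarrow\max\{L_i,\widehat\mu-\eps/4\}$;\quad $N\leftarrow N\setminus\{i\}$\;
\lIf{$L_i>B+2\eps$}{settle on $i$}
}
}
\end{algorithm}

\medskip
The timetable is deterministic and common to all searching players. We call the rounds of Line~\ref{line:sample} \emph{sampling rounds}. In parts (a) and (b), a player who quits pulls uniformly random arms from then on, which we will see is unlikely to happen. In part (c), she leaves the game. Moreover, in part (c) only the epochs with $\eps\ge\nu$ are run, after which everyone keeps her current arm. Thus, in all three parts and for every epoch $\eps$ that is run,
\begin{equation}\label{eq:resp}
\text{every top arm of mean greater than $\eps$ is responsive.}
\end{equation}

\subsection{Bounding the failure probability.}

A call $\mathrm{Chairs}(A)$ \emph{fails} for a player if at its end she holds no arm, although some responsive arm in her set $A$ is held by nobody. Let $\mathcal E$ be the event that no completed call fails and that, for every arm $i$ and every completed execution of Line~\ref{line:sample}, the average of $Y_{i,t}$ over its rounds is within $\eps/4$ of $\mu_i$.

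\begin{lemma}\label{lem:event}
The event $\mathcal E$ has probability at least $1-3/T^3$.
\end{lemma}

\begin{proof}
No arm is released during a call. So if a call fails for a player, then throughout it she holds nothing and her set contains a responsive arm that nobody holds. In any such round she takes an arm with conditional probability at least $\frac\nu K(1-\frac1K)^{m-1}\ge\frac\nu{3K}$. The failure probability is therefore at most $(1-\frac{\nu}{3K})^\alpha\le e^{-g}$.

By Hoeffding's inequality~\cite{Hoeffding}, an average of $n$ independent $[0,1]$-valued variables deviates from its mean by more than $x$ with probability at most $2e^{-2nx^2}$. For each of our averages this is at most $2e^{-g}$. There are at most $T$ calls and $T$ executions of Line~\ref{line:sample}, so the union bound gives $(mT+2KT)e^{-g}\le3/T^3$.
\end{proof}

\subsection{Bounding the regret.}

\begin{lemma}\label{lem:epoch}
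On $\mathcal E$, every epoch $\eps$ has the following properties.
\begin{enumerate}
\item[(i)] At its start, each searching player has $L_i\le\mu_i$ for all arms, $L_i\ge\mu_i-\eps$ for free top arms, and $L_i\ge\mu_m$ for occupied arms.
\item[(ii)] At its start, free arms have mean at most $\mu_m+5\eps$, and occupied arms have mean greater than $\mu_m+\eps$.
\item[(iii)] Each searching player has $\mu_m-\eps\le B\le\mu_m$ and $[m]\subseteq A$. She quits only if all responsive top arms are held by others. In particular, nobody quits in parts (a) and (b).
\end{enumerate}
\end{lemma}

\begin{proof}
First, (i) implies (iii). Indeed, $L_i\le\mu_i$ for all arms and $L_i\ge\mu_m-\eps$ for all top arms, which gives the claims on $B$ and $A$. The claim on quitting follows because $\mathrm{Chairs}(A)$ does not fail.

Properties (i) and (ii) are trivial for $\eps=1$. Assume them up to epoch $\eps$, and suppose epoch $\eps/2$ is run. By (iii), the sampling rounds of epoch $\eps$ have no collisions. So a player who has sampled $i$ in this epoch has $\mu_i-\eps/2\le L_i\le\mu_i$, and the bounds $L_i\le\mu_i$ persist.

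\emph{Occupied arms.} If a player settles on $i$ in epoch $\eps$, then $\mu_i\ge L_i>B+2\eps\ge\mu_m+\eps$. So $i$ was a free top arm at the start of the epoch, and by (i) every searching player already had $L_i\ge\mu_i-\eps>\mu_m$. As the $L_i$ never decrease, the claims on occupied arms persist.

\emph{Free arms.} Let $i$ be free at the end of epoch $\eps$. If $i>m$ or $\mu_i\le\eps/2$, there is nothing to prove. Otherwise $i$ is a responsive top arm, by \eqref{eq:resp} for $\eps/2$. Some player is still searching: by (iii), at least as many players remain as there are responsive top arms, while the occupied arms are responsive top arms other than $i$.

Consider any player who is still searching. In each iteration that starts with $i$ in her set $N$, the call $\mathrm{Chairs}(N)$ gives either her an arm of her own set $N$, or another player the arm $i$. The arm is then deleted from its holder's set $N$. The first outcome can occur at most $K$ times and the second at most $m-1$ times. Since $K+m-1<2K$, she samples $i$ during the epoch. She does not settle on it, so
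\[
\mu_i-\eps/2\le L_i\le B+2\eps\le\mu_m+2\eps.
\]
This gives both claims on free arms for epoch $\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
By Lemma~\ref{lem:event} we may assume $\mathcal E$, at a cost of $O(1)$ in expected regret. There are $O(\log T)$ epochs, each with $4K$ calls of $\mathrm{Chairs}$. These calls cost $O(mK\alpha\log T)=O(K^2m\log^2(T)/\nu)$ in total.

Consider a sampling round of epoch $\eps$. By Lemma~\ref{lem:epoch}, the players in the game pull distinct arms, each of mean at least $\mu_m-2\eps$. If a player has quit, then some top arm is not responsive, so $\mu_m\le\eps$ by \eqref{eq:resp}, and her reward $0$ is also at least $\mu_m-2\eps$. A top arm that nobody pulls is free, so its mean is at most $\mu_m+5\eps$. Pair these top arms with the players who are not on top arms. This writes the regret of the round as a sum of at most $m$ differences, each at most $7\eps$.

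Epoch $\eps$ has $O(Kg/\eps^2)$ sampling rounds, which therefore cost $O(mKg/\eps)$. For any $\eta>0$, the sampling rounds of the epochs with $\eps\ge\eta$ cost $O(mKg/\eta)$, and those of the other epochs cost at most $7m\eta T$.

In parts (a) and (b), taking $\eta=\sqrt{Kg/T}$ gives $O(m\sqrt{KT\log T})$. In these parts each difference has the form $\mu_i-\mu_k$ with $i\le m<k$, so it vanishes when $7\eps<\Delta^*$. Taking $\eta=\Delta^*/7$ thus gives $O(mK\log(T)/\Delta^*)$. This proves (a) and (b).

In part (c), the last epoch has $\eps<2\nu$, so each later round costs at most $14m\nu$. The total regret is
\[
O\big(K^2m\log^2(T)/\nu+mKg/\nu+m\nu T\big)=O(Km\sqrt T\log T).\qedhere
\]
\end{proof}

\section{The gap parameter in Theorem~\ref{thm:sqrt}.}\label{sec:gap}

The parameter $\Delta'$ ignores arms whose means are slightly above $\mu_m$. When $\Delta=0$, such an arm still has to be found. With $\Delta'$ in place of $\Delta^*$, parts (a) and (b) would give regret $O(\log^2T)$ on the instances below, which the standard two-point argument rules out.

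\begin{proposition}
Let $m=2$ and $K=4$. For every $T$ and every algorithm, even a centralized one, there is an instance with $\mu_m=\Delta'=1/2$ on which the expected regret is at least $\sqrt T/60$.
\end{proposition}

\begin{proof}
Take three independent Bernoulli$(1/2)$ arms and one arm that always pays $0$. One of the first three arms is pulled in at most $2T/3$ rounds in expectation. Raise its mean by $\eta=1/(10\sqrt T)$. The means are now $\frac12+\eta,\frac12,\frac12,0$, so $\mu_m=\Delta'=1/2$.

The Kullback--Leibler divergence of the new law of all the rewards from the old one is at most $4\eta^2T$. By Pinsker's inequality, the total variation distance is at most $\sqrt{2\eta^2T}<1/6$. So in the new instance, the best arm is pulled in at most $5T/6$ rounds in expectation. Every other round costs at least $\eta$, and the expected regret is at least $\eta T/6$.
\end{proof}

\end{document}
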